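# Trust Whom You Know: Decoding Reputation on Networks of Acquaintances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Trustworthy Reputation (TRep) games of Drineas, Nema, Ostrovsky and Zikas, users endorse $m$ servers and one another and are paid by their PageRank contribution. A blockchain then decodes the servers' trustworthiness from the equilibrium. We ask what can be decoded when each user may endorse only its acquaintances. We consider perfectly informed users, positive trustworthiness scores, exact Nash equilibria, and contributions counted up to the first server a walk reaches. The answer depends on the restart probability $\alpha$ in two opposite ways.

1. *Mutual networks.* Suppose that reciprocated links connect the users, and that every user who knows a server knows another user who does. Then a linear program recovers all trustworthiness ratios from every equilibrium within a factor $(1-\alpha)^{-2(m-1)}$, and exactly once $\alpha$ is small enough. The PageRank scores themselves can be wrong by an arbitrarily large factor.

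2. *Directed networks.* Suppose that users reach every server by routes of length at most $D$ and congestion at most $1/K$, and that scores lie in $[1/5,1]$. If $\alpha\ge 10m/K$, the PageRank scores at every equilibrium have total variation error at most $(2D+1)\alpha$. For $4\mid m$, $K\ge m$ and $D\ge7$, this threshold is tight up to a constant: if $\alpha\le m/(1000K)$, some such network has a cartel equilibrium that forces error $1/6$ on every decoder. In this range of $m,K,D$, the optimal worst-case error is $\Theta(\min\{1,Dm/K\})$.

## 1 Introduction

A Proof-of-Reputation blockchain [11] needs to know which of its nodes are likely to follow the protocol. Drineas, Nema, Ostrovsky and Zikas [5] propose to learn this from a game. Each user divides one unit of endorsement among servers and other users. A server that behaves correctly releases a reward, which the users share in proportion to their Personalized PageRank contribution. PageRank [2], run on the endorsements, then ranks the servers.

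In every game analyzed in [5], a user who may endorse one server may endorse all of them. The users who do so submit identical vectors, and the edges between users have no effect on the ranking. Yet these edges are the reason to use PageRank: they let a user support a server that it knows only through others. Their hierarchical game takes a first step by allowing newcomers to endorse only other users, and they leave further classes of graphs as a general direction for research.

Once endorsements must follow acquaintances, some users stand between the crowd and a server, and they can profit by holding endorsements back. This leads to our question:

> If users may endorse only whom they know, does an equilibrium still reveal how trustworthy the servers are, and how should the restart probability be set so that it does?

### 1.1 Our Contributions

We separate two problems.

- **Problem 1.** On which networks does an equilibrium determine the relative trustworthiness of the servers?
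- **Problem 2.** When is PageRank itself an accurate decoder?

Throughout, users are perfectly informed and all scores are positive, so any error comes from the network and the incentives.

For Problem 1, we give a new decoder for *mutual* networks. In these networks reciprocated links connect the users, and each user who knows a server knows another user who does. Every connected undirected graph with a designated set of ranked nodes yields one. The decoder is accurate at every equilibrium when $\alpha m$ is small, and it is exact when $\alpha$ is below an explicit bound (Theorem 1). Thus every mutual network is decodable in the exact sense of [5] for small enough $\alpha$, whatever its bottlenecks.

For Problem 2, we find a threshold for $\alpha$ on directed networks. It has order $m/K$ when the scores are bounded below by a constant, where $K$ measures the number of independent routes to each server. Above the threshold, PageRank has error $O(\alpha D)$ at every equilibrium, where $D$ is the route length (Theorem 2). A constant factor below it, there are networks on which one profile is an equilibrium for two states of nature with conflicting rankings (Theorem 3). No decoder can succeed there.

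One might expect a smaller restart probability always to help, since restarts penalize distant servers. Our results show that restarts also keep intermediaries in competition.

### 1.2 Related Work

The closest work is [5], which supplies the game, the PageRank decoder and the notion of decodability. Its exact decoding results hold for every $\alpha$, on the complete network and on the two-tier hierarchy. We know of no earlier equilibrium analysis of this game on other networks.

Without edges between users, the game is a trading post [15], or proportional-share market [6]. It is standard there that a player discounts a prize by its own share of it [10]. Our existence proof adapts the perturbation argument of Feldman, Lai and Zhang [6]. Contests on networks have been studied with bilateral contests along the edges [4] and with fixed spillovers between prizes [9]. In our game, the players choose the spillovers.

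Hopcroft and Sheldon study players who place links to raise their own rank [8]. We use their observation that a node cannot change the probability that a walk hits it [7].

Recovering payoffs from first-order conditions goes back at least to Rosse [14]; see also [1, 12]. What Theorem 1 adds is that the network structure forces the recovered vector to be unique. Reynolds and Snapp [13] showed that given cross-holdings among firms reduce output. Our cartels have a similar effect, but the cross-holdings arise in equilibrium. Measuring a network by the length and congestion of routes follows Sinclair [16].

## 2 Preliminaries

There are $n\ge2$ users and $m\ge2$ servers. Nature's state is $\mathsf R\in(0,1]^m$, where $\mathsf R_j$ is the probability that server $j$ behaves correctly. Let $\mathsf N(v)=v/\|v\|_1$, and put $r=\mathsf N(\mathsf R)$ and $r_{\min}=\min_j r_j$. The restart probability is $\alpha\in(0,1)$, and $\beta=1-\alpha$. We write $d_{\rm TV}$ for half the $L_1$ distance and $e_j$ for the $j$th unit vector.

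### 2.1 PageRank and Contribution

A *profile* $x$ gives each user $i$ a probability vector $x_i$ over users and servers. We say that $i$ *endorses* $v$ if $x_{iv}>0$.

A walk at user $i$ draws a node $v$ from $x_i$. If $v$ is a server, the walk ends there. If $v$ is a user, the walk moves to $v$ with probability $\beta$ and is *lost* otherwise.

Let $p_{ij}$ be the probability that a walk from $i$ ends at server $j$. We call $p_i\in\mathbb R^m$ the *portfolio* of $i$. Put $\hat p_j=e_j$ for a server $j$ and $\hat p_k=\beta p_k$ for a user $k$. Then

$$p_i=\sum_v x_{iv}\hat p_v .$$

The vector $q=\frac1n\sum_i p_i$ describes a walk from a uniformly random user. Designated PageRank [5] returns to a uniformly random user after each restart and after each visit to a server. Its reputation scores are therefore

$$\rho=\mathcal D_{\rm PR}(x)=\mathsf N(q).$$

We take the contribution of $i$ to $j$ to be $\beta p_{ij}$. This is the probability that a PageRank walk from $i$ reaches $j$ before it restarts or reaches another server. It agrees with the formulas used in the equilibrium analysis of [5], where a user who endorses only servers contributes $(1-\alpha)x_{ij}$. Their general definition can also be read as counting visits made after the first server. We do not analyze that variant.

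## 3 Technical Overview

**Market power.** Server $j$ pays $r_j/q_j$ per unit of contribution. If a fraction $\theta$ of the walks ending at $j$ pass through user $i$, then $i$ values a further unit at only $(1-\theta)r_j/q_j$. The fraction $\theta$ can be computed from the profile. The equilibrium conditions are therefore linear in $r$, with coefficients that the blockchain can observe.

**Mutual networks.** A maximum principle shows that these conditions determine $r_j/r_l$ whenever some portfolio contains both $j$ and $l$. If two mutual acquaintances hold disjoint portfolios, each must be declining to diversify into the other's. This nearly fixes their relative payoffs, and for small $\alpha$ it cannot happen at all.

**Frequent restarts.** Along any link, the reciprocal of a user's payoff exceeds that of the endorsed node by at most a term proportional to the traffic through the user. Averaging over routes bounds the error by the total traffic. Heavy traffic requires long walks, and long walks are often lost. The lost mass is itself at most the error. Above the threshold, these bounds combine to give error $O(\alpha D)$.

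**Rare restarts.** Suppose that $\kappa$ users guard the way to a server. Each passes little weight on and returns the rest to the crowd. Members of the crowd have no market power, so they send it back to the guards. A walk circulates for about $1/\alpha$ steps. If $\alpha\kappa$ is small, it meets nearly every guard, and each guard acts as a monopolist. The cartel needs no agreement among its members.

## 4 Trustworthy Reputation Games on Networks

**Definition 1.** A *trust network* $\Gamma$ gives each user $i$ a nonempty set $A_i$ of users and servers that $i$ *knows*. A user who knows server $j$ is a *witness* of $j$, and every server has a witness. In the game $\mathcal G_\Gamma$, user $i$ submits a probability vector $x_i$ on $A_i$. Its expected reward is

$$\sum_{j:\,q_j>0}\mathsf R_j\,\frac{p_{ij}}{\sum_k p_{kj}} .$$

An *equilibrium for* $\mathsf R$ is a profile from which no user gains by changing its vector. A *decoder* maps $\Gamma$, $\alpha$ and a profile to a probability vector on the servers.

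We rescale the reward by $n/\|\mathsf R\|_1$. When $q>0$, it becomes

$$u_i=g\cdot p_i,\qquad g_j=r_j/q_j,\qquad\text{and}\qquad \tfrac1n\textstyle\sum_i u_i=1 .$$

Let $\eta_i\ge1/n$ be the probability that a walk from a uniformly random user visits $i$. Let $q^{-i}_j$ be the probability that it ends at $j$ without visiting $i$. Neither depends on $x_i$, and

$$q=q^{-i}+\eta_i p_i .$$

Define the *share* and the *marginal value* of user $i$ at server $j$ by

$$\theta_{ij}=\eta_i p_{ij}/q_j\in[0,1],\qquad \mu_{ij}=g_j(1-\theta_{ij}).$$

### 4.1 Characterizing Equilibria

**Lemma 1.** *A profile is an equilibrium if and only if $q>0$ and*

$$\mu_i\cdot\hat p_v\le\mu_i\cdot p_i\qquad\text{for all users } i \text{ and all } v\in A_i. \tag{1}$$

*In that case equality holds in (1) whenever $i$ endorses $v$.*

*Proof.* If $q_j=0$, a witness $i$ of $j$ gains $r_j/\eta_i$ by moving an arbitrarily small weight to $j$, at an arbitrarily small cost. So assume $q>0$.

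Fix the other users. The payoff of $i$ is $F(p_i)$, where

$$F(p)=\sum_j\frac{r_jp_j}{q^{-i}_j+\eta_ip_j},\qquad 0/0:=0 .$$

The function $F$ is concave on the nonnegative orthant, and its gradient at $p_i$ is $\mu_i$.

Let $h_k$ be the probability that a walk from $k$ visits $i$. If $i$ switches to $x_i'$, each portfolio changes to $p_k'=p_k+h_k(p_i'-p_i)$. Substituting in $p_i'=\sum_v x'_{iv}\hat p'_v$ gives

$$p_i'-p_i=\frac{\sum_v x_{iv}'(\hat p_v-p_i)}{1-\beta\sum_k x'_{ik}h_k}, \tag{2}$$

and the denominator lies in $[\alpha,1]$.

If (1) holds, concavity shows that no switch is profitable. If (1) fails at $v$, then $x_i'=(1-t)x_i+te_v$ is profitable for small $t>0$. The last claim follows from $p_i=\sum_v x_{iv}\hat p_v$. ∎

So a profile with $q>0$ is an equilibrium exactly when each user $i$ endorses only acquaintances that maximize $\mu_i\cdot\hat p_v$.

**Proposition 1.** *If every server has at least two witnesses, an equilibrium exists.*

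*Proof.* Add $\delta>0$ to each denominator in $F$. Payoffs are now continuous in the profile. By (2), $p_i$ is a linear-fractional function of $x_i$, so the payoff of $i$ is quasiconcave in $x_i$. A finite-player game with nonempty compact convex Euclidean strategy sets and continuous payoffs, each quasiconcave in the player's own strategy, has a pure equilibrium [3]. As in Lemma 1, this equilibrium satisfies (1) with

$$\mu_{ij}=r_j(\delta+q^{-i}_j)/(\delta+q_j)^2 .$$

Since $p_{ij}\le nq_j$, we have $\mu_i\cdot p_i\le n$.

Fix $j$ and let user $s$ maximize $x_{sj}$. A walk makes at most $1/\alpha$ visits to users in expectation, so $q_j\le x_{sj}/\alpha$. Choose a witness $i\ne s$ of $j$. Then $q^{-i}_j\ge x_{sj}/n\ge\alpha q_j/n$, and (1) gives

$$n\ge\mu_{ij}\ge\frac{\alpha r_j}{n(\delta+q_j)} .$$

Thus $\delta+q_j\ge\alpha r_j/n^2$. Any limit point of these equilibria as $\delta\to0$ has $q>0$ and satisfies (1). ∎

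### 4.2 Payoffs Along a Link

Put $\hat u_v=g\cdot\hat p_v$. This is $g_j$ for a server $j$ and $\beta u_k$ for a user $k$.

**Lemma 2.** *At an equilibrium the following hold.*

*(i) If $v\in A_i$ and $\hat u_v>0$, then $u_i>0$ and $\dfrac1{u_i}\le\dfrac1{\hat u_v}+\dfrac{\eta_i}{r_{\min}}$.*

*(ii) If $i$ knows user $k$, then $u_k\le(n+1/\beta)u_i$.*

*(iii) If $i$ knows user $k$, and $p_i$ and $p_k$ have disjoint supports, then $\beta u_k\le u_i-u_i^2/n$.*

*Proof.* By Cauchy–Schwarz and $\eta_i\ge1/n$,

$$\mu_i\cdot p_i=u_i-\eta_i\sum_j r_j(p_{ij}/q_j)^2\le u_i-u_i^2/n .$$

(i) Since $u_i\ge r_jp_{ij}/q_j$, every share satisfies $\theta_{ij}\le\eta_iu_i/r_{\min}$. Hence (1) gives $(1-\eta_iu_i/r_{\min})\hat u_v\le u_i$. This excludes $u_i=0$. Now divide by $u_i\hat u_v$.

(ii) Since $p_{kj}\le nq_j$ and $\eta_i\le1$, we have $\mu_i\cdot p_k\ge u_k-nu_i$. By (1), $\beta\,\mu_i\cdot p_k\le u_i$.

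(iii) Here $\theta_{ij}=0$ on the support of $p_k$, so $\mu_i\cdot p_k=u_k$. Apply (1). ∎

## 5 Mutual Networks: Exact Decoding

**Definition 2.** A trust network is *mutual* if:

- **(M1)** the graph joining users who know each other is connected; we denote its diameter by $\Delta$;
- **(M2)** every witness of a server knows another witness of that server.

For example, take any connected undirected graph on the users and make the servers replicas of designated nodes, as in [5]. Let each user know its neighbors, and the replicas of the designated nodes among itself and its neighbors. This network is mutual. By (M2) and Proposition 1, every mutual network has an equilibrium.

The inequalities (1) are linear and homogeneous in $r$, and their coefficients depend only on $\alpha$ and the profile. The decoder $\mathcal D_{\rm LP}$ finds any $\hat{\mathsf R}\ge\mathbf 1$ that satisfies them in place of $r$, and outputs $\hat r=\mathsf N(\hat{\mathsf R})$. At an equilibrium this linear program is feasible, since a multiple of $r$ solves it.

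We first rule out monopolists.

**Lemma 3.** *At every equilibrium of a mutual network, $\mu_{ij}>0$ for all $i,j$.*

*Proof.* If a user other than $i$ endorses $j$, then $q^{-i}_j>0$ and so $\mu_{ij}>0$. It remains to show that no user $i$ is the sole endorser of a server. Suppose that the set $J$ of servers endorsed only by $i$ is nonempty.

Then $\mu_i$ is zero on $J$ and positive elsewhere. Equality in (1) at a server of $J$ gives $\mu_i\cdot p_i=0$. By (1) again, every user that $i$ knows has its portfolio supported in $J$.

Choose $j\in J$ maximizing $g_j$. By (M2), $i$ knows a witness $k\ne i$ of $j$. User $k$ endorses no server, because any such server would lie in $J$. Hence $\|p_k\|_1\le\beta$.

For $l\in J$ we have $p_{kl}=h_kp_{il}$ and $q_l=\eta_ip_{il}$, with $h_k$ as in Lemma 1. So $\theta_{kl}$ has the same value $\theta$ for all $l\in J$. Moreover $\theta<1$, since $i\neq k$ endorses $l$. Therefore

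$$\mu_k\cdot p_k\le\beta(1-\theta)g_j<\mu_{kj},$$

which contradicts (1). ∎

**Lemma 4.** *Fix an equilibrium of a mutual network. Suppose that $r'\in\mathbb R^m$, used in place of $r$, satisfies (1) with equality whenever $i$ endorses $v$. Then $c_j=r_j'/r_j$ is constant on the support of each portfolio.*

*Proof.* The marginal values for $r'$ are $\mu'_{ij}=c_j\mu_{ij}$. Call a user *mixed* if $c$ is not constant on the support of its portfolio, and suppose that mixed users exist. Among the servers in their portfolios, choose $j$ with $c_j$ largest.

There is a path of endorsements from a mixed user to $j$. Let $i$ be the last mixed user on it, and let $v$ be the next node. Either $v=j$, or $v$ is an unmixed user whose portfolio contains $j$. In both cases $c=c_j$ on the support of $\hat p_v$. The equalities for $r'$ and for $r$ give

$$\mu_i'\cdot p_i=\mu_i'\cdot\hat p_v=c_j\,\mu_i\cdot\hat p_v=c_j\,\mu_i\cdot p_i .$$

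But $c\le c_j$ on the support of $p_i$, with strict inequality somewhere. By Lemma 3, $\mu_i'\cdot p_i<c_j\,\mu_i\cdot p_i$, a contradiction. ∎

**Theorem 1.** *Let $\Gamma$ be mutual, let $x$ be any equilibrium for $\mathsf R$, and let $\hat r=\mathcal D_{\rm LP}(x)$.*

*(a) With $d=\min\{\Delta,m-1\}$, all servers $j,l$ satisfy*

$$\beta^{2d}\le\frac{\hat r_j/\hat r_l}{\mathsf R_j/\mathsf R_l}\le\beta^{-2d}.$$

*(b) If $\alpha n<\max\{(n+2)^{-\Delta},\ r_{\min}/(2\Delta)\}$, then $\hat r=\mathsf N(\mathsf R)$.*

*Proof.* Some user has $u_i\ge1$. By (M1) and Lemma 2(i), every user has $u_i>0$, and hence a nonzero portfolio.

Join two servers if some portfolio contains both, and call the connected components *clusters*. Each user's portfolio lies in one cluster, and each cluster contains a portfolio. By Lemma 1, $x$ is also an equilibrium for $\hat r$. By Lemma 4, $c_j=\hat r_j/r_j$ is constant on each cluster. Write $c(i)$ for its value on the cluster of user $i$. The payoff of $i$ under $\hat r$ is then $c(i)u_i$.

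(a) Suppose that $i$ and $k$ know each other and lie in different clusters. Lemma 2(iii), applied to $r$ and to $\hat r$, gives

$$\beta u_k\le u_i,\qquad \beta c(i)u_i\le c(k)u_k .$$

Hence $c(i)\le\beta^{-2}c(k)$. By (M1), any two clusters are joined by a chain of at most $d$ such links. This proves (a).

(b) It suffices to show that there is only one cluster. Otherwise some users $i,k$ in different clusters know each other. Label them so that $u_i\le u_k$. Lemma 2(iii) gives $\beta u_i\le u_i-u_i^2/n$, that is,

$$u_i\le\alpha n. \tag{3}$$

The hypothesis implies $\alpha\Delta\le\alpha n<1/4$, so $\beta^\Delta\ge3/4$. User $i$ has a path of at most $\Delta$ links to a user with payoff at least $1$. Along this path, Lemma 2(ii) gives $u_i\ge(n+2)^{-\Delta}$. Lemma 2(i) gives

$$\frac1{u_i}\le\beta^{-\Delta}\Big(1+\frac{\Delta}{r_{\min}}\Big)\le\frac{2\Delta}{r_{\min}},$$

where we used $r_{\min}\le1/2$. These two bounds contradict (3) and the hypothesis. ∎

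The first bound in (b) does not involve $\mathsf R$. So for $\alpha<n^{-1}(n+2)^{-\Delta}$, the game is $(\mathcal E_{\rm NE},\mathsf N)$-decodable in the terminology of [5]. In case (b), Lemma 4 shows that the equalities alone determine $r$. Gaussian elimination then suffices, and the decoder need not know $\Gamma$.

**Remark 1 (sharpness).** Take $m$ cliques of $L>1/\alpha$ users each. Clique $j$ knows server $j$, and users in consecutive cliques know each other. This network is mutual, with $\Delta=m-1$. Let every user endorse only its server. By Lemma 1, this is an equilibrium exactly when $\beta\mathsf R_l\le(1-1/L)\mathsf R_j$ for all $|j-l|=1$.

With $t=(1-1/L)/\beta>1$, both $\mathsf R_j\propto t^{j}$ and $\mathsf R_j\propto t^{-j}$ qualify. So exact decoding can be impossible when $\alpha>m/n$. Every decoder misjudges $\mathsf R_1/\mathsf R_m$ by a factor of at least $t^{m-1}$ in one of these states. Letting $L\to\infty$ shows that the exponent in (a) is optimal up to a factor of two.

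## 6 Directed Networks: Frequent Restarts

**Definition 3.** A *route* to server $j$ is a sequence $i_0,\dots,i_d,j$ in which each user knows the next node. Its *length* is $d$. A network has *depth* $D$ and *width* $K$ if, for each server $j$, there is a random route to $j$ such that:

- $i_0$ is a uniformly random user;
- the length is at most $D$;
- each user appears at most $1/K$ times in expectation.

Routes only certify a property of the network, and nobody is asked to follow them. If $K>1$, every server has two witnesses, so an equilibrium exists.

**Theorem 2.** *Let $\Gamma$ have depth $D$ and width $K$, and suppose that $\alpha Kr_{\min}\ge2$. At every equilibrium, the PageRank scores satisfy*

$$\rho_j\ge\big(1-(2D+1)\alpha\big)\,r_j\quad\text{for every server } j .$$

*In particular, $d_{\rm TV}(\rho,\mathsf N(\mathsf R))\le(2D+1)\alpha$.*

*Proof.* Let $\varepsilon=\max_j(1-q_j/r_j)$. Let $\ell=1-\|q\|_1$ be the probability that a walk from a uniformly random user is lost. Then $\ell=\sum_j(r_j-q_j)\le\varepsilon$.

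Let $T$ be the expected number of times this walk draws a user. Then $\ell=\alpha T$, and the expected number of visits to users is $1+\beta T$. Therefore

$$\sum_i\eta_i\le1+\varepsilon/\alpha. \tag{4}$$

Fix $j$, and apply Lemma 2(i) backwards along a route $i_0,\dots,i_d,j$ with $d\le D$. All users on the route have positive payoff, and

$$\frac{\beta^D}{u_{i_0}}\le\frac{q_j}{r_j}+\frac1{r_{\min}}\sum_{t=0}^d\eta_{i_t}.$$

Take expectations over the random route. Since $\mathbb E[u_{i_0}]=1$, Jensen's inequality gives $\mathbb E[1/u_{i_0}]\ge1$. The width bound and (4) now yield

$$1-\alpha D\le\beta^D\le\frac{q_j}{r_j}+\frac{1+\varepsilon/\alpha}{Kr_{\min}}\le\frac{q_j}{r_j}+\frac{\alpha+\varepsilon}2 .$$

This holds for every $j$, so $\varepsilon\le\alpha D+(\alpha+\varepsilon)/2$. Hence $\varepsilon\le(2D+1)\alpha$. Finally, $\rho_j\ge q_j\ge(1-\varepsilon)r_j$. ∎

**Example (three acquaintances per user).** Let the users be the $n=2^d$ bit strings of length $d$, and let $m$ divide $n$. Each user knows one server, and the two strings obtained by deleting its first bit and appending a bit. Each server has $n/m$ witnesses.

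Route a uniformly random user to an independent, uniformly random witness by shifting in the witness's bits. After $t$ steps, the route is at any given user with probability at most $2^{-(d-t)}\cdot2^{d-t}m/n=m/n$. So the network has depth $d$ and width $K=n/(m(d+1))$. For scores in $[1/5,1]$ and $\alpha=10m/K<1$, every equilibrium has error $O(m^2\log^2n/n)$.

## 7 Directed Networks: Cartels and Lower Bounds

### 7.1 A Cartel

A *block* has two servers, $y$ and $z$, and four groups of users: $M$ *inner users* $I$, $\kappa$ *guards* $G$, $L$ *brokers* $B$, and $L$ *outer users* $C$. Users in consecutive groups of the chain

$$I - G - B - C$$

know each other. In addition, inner users know $y$ and all inner users, while brokers and outer users know $z$.

**Lemma 5.** *Let $\kappa\ge2$, $\alpha\kappa\le1/200$ and $M\ge1/\alpha$. For all large $L$, there are a ratio $\mathsf R_y/\mathsf R_z\in[0.49,0.54]$ and an equilibrium of the block in which*

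$$q_y\le14\alpha\kappa\,q_z,\qquad g_y\ge7g_z,$$

*and every broker has payoff at most $2g_z$. Inner users endorse only $y$, and each has share $1/M$ there.*

*Proof.* Let $\xi_1=50\alpha^2\kappa\le\alpha/4$. For $\xi\in(0,\xi_1]$, consider the following profile.

- Inner users endorse only $y$, and outer users endorse only $z$.
- Each guard spreads weight $\xi$ evenly over $I$ and weight $1-\xi$ evenly over $B$.
- Each broker puts weight $\alpha$ on $z$ and spreads weight $1-\alpha$ evenly over $G$.

We use a group's name as the subscript for any of its members.

*Portfolios.* We have $p_G=\beta\xi e_y+\beta(1-\xi)p_B$ and $p_B=\alpha e_z+\beta^2p_G$. Hence $p_B=Ye_y+Ze_z$, where

$$Y=\beta^3\xi/\delta,\qquad Z=\alpha/\delta,\qquad \delta=1-\beta^3(1-\xi).$$

Since $\alpha\le1/400$, we have $2.99\alpha\le\delta\le3.25\alpha$, and so

$$0.3\le Z\le0.34,\qquad 0.3\,\xi/\alpha\le Y\le0.34\,\xi/\alpha\le17\alpha\kappa\le0.085. \tag{5}$$

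*Shares.* All limits below are as $L\to\infty$ with $\alpha,\kappa,M$ fixed. They are uniform for $\xi$ in a compact subinterval of $(0,\xi_1]$. The total contributions are

$$nq_y=LY+O(1),\qquad nq_z=L(1+Z)+O(1).$$

An outer user has $n\eta_C=1$. A walk visits guards at most $1/\alpha$ times in expectation, so a broker has $n\eta_B\le1+(L+\kappa)/(\alpha L)$. Thus the shares of brokers and outer users tend to $0$. By symmetry, $\theta_{Iy}=1/M$.

A walk from a broker returns to $B$ without visiting a given guard with probability $(1-\delta)(1-1/\kappa)$. Put $\delta'=\delta+(1-\delta)/\kappa$. Summing the geometric series, the walk avoids this guard and ends at $y$ with probability $(1-1/\kappa)\beta^3\xi/\delta'$. It avoids the guard and ends at $z$ with probability $\alpha/\delta'$. Therefore

$$1-\theta_{Gy}\to\Big(1-\frac1\kappa\Big)\frac{\delta}{\delta'}\in\Big[\frac\delta2,\ 3.3\alpha\kappa\Big],\qquad 1-\theta_{Gz}\to\frac{1+\alpha/\delta'}{1+Z}\in\Big[\frac1{1.34},\ 1\Big]. \tag{6}$$

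*Indifference.* A guard is indifferent between $I$ and $B$ exactly when $\mu_{Gy}=\mu_G\cdot p_B$. A broker is indifferent between $z$ and $G$ exactly when $\mu_{Bz}=\mu_B\cdot p_B$. These conditions say that $g_y/g_z$ equals, respectively,

$$\gamma_G=\frac{(1-\theta_{Gz})\,Z}{(1-\theta_{Gy})(1-Y)}\qquad\text{and}\qquad\gamma_B=\frac{(1-\theta_{Bz})(1-Z)}{(1-\theta_{By})\,Y}.$$

Let $\Xi(\xi)$ be the limit of $\gamma_B/\gamma_G$. By (5) and (6), $\Xi(\xi)\to\infty$ as $\xi\to0$. At $\xi=\xi_1$ we have $Y\ge15\alpha\kappa$, so

$$\Xi(\xi_1)\le\frac{0.7}{15\alpha\kappa\cdot0.3}\cdot3.3\alpha\kappa\cdot1.34<0.7 .$$

Fix $\xi_0\in(0,\xi_1)$ with $\Xi(\xi_0)>1$. For each large $L$, the intermediate value theorem gives $\xi\in[\xi_0,\xi_1]$ with $\gamma_B=\gamma_G$. Use this $\xi$, and set $\mathsf R_y/\mathsf R_z=\gamma_Bq_y/q_z$. Both indifference conditions now hold exactly, and

$$\frac{\mathsf R_y}{\mathsf R_z}=\frac{1-Z}{1+Z}+o(1),\qquad \frac{g_y}{g_z}=\frac{1-Z}{Y}+o(1),\qquad \frac{q_y}{q_z}=\frac Y{1+Z}+o(1).$$

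By (5), these satisfy the stated bounds for large $L$. Also $u_B=g_yY+g_zZ=(1+o(1))g_z$. From $u_B=\alpha g_z+\beta^2u_G$ we get $\beta u_G=(1+o(1))g_z$.

*Unused links.* It remains to check (1) for acquaintances that are not endorsed. Guards have none.

- A broker values an outer user at $\beta\mu_{Bz}<\mu_{Bz}$.
- An outer user values a broker at no more than $\beta u_B=(\beta+o(1))g_z$. It values $z$ at $(1-o(1))g_z$.
- An inner user values $y$ at $(1-1/M)g_y\ge\beta g_y\ge7\beta g_z$. It values an inner user at $\beta$ times this, and a guard at no more than $\beta u_G=(1+o(1))g_z$.

So the profile is an equilibrium for large $L$. ∎

**Remark 2.** The block is a mutual network. As $\alpha\kappa\to0$, PageRank assigns $y$ a vanishing score at this equilibrium, although $y$ is about half as trustworthy as $z$. The brokers hold both servers, so by Lemma 4 the decoder $\mathcal D_{\rm LP}$ is exact at the same equilibrium.

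### 7.2 Below the Threshold

We now join blocks by one-way links. The cartels make the inner users so well paid that they ignore these links over a wide range of states.

**Theorem 3.** *Let $4\mid m$, let $\kappa\ge2$ be an integer, and let $\alpha\kappa\le1/200$. There are a network of depth $7$ and width $m\kappa/4$, a profile $x$, and states $\mathsf R,\mathsf R'\in[1/5,1]^m$ such that:*

1. *$x$ is an equilibrium for both $\mathsf R$ and $\mathsf R'$;*
2. *some servers $j,l$ have $\mathsf R_j=2\mathsf R_l$ and $\mathsf R'_l=2\mathsf R'_j$;*
3. *$d_{\rm TV}(\mathsf N(\mathsf R),\mathsf N(\mathsf R'))=1/3$.*

*Consequently, every decoder has error at least $1/6$ in one of the two states.*

*Proof.* Put $b=m/4$. Take $2b$ blocks with $M\ge\max\{1/\alpha,3b\kappa\}$ and $L$ large, and split them into two halves of $b$ blocks. In addition to its acquaintances in the block, let each inner user know all inner users in its half and all brokers in the network.

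Let $x$ be the profile of Lemma 5 in every block. In the state $\mathsf R$, put $\mathsf R_z=1$ in the first half and $\mathsf R_z=1/2$ in the second. In each block, take $\mathsf R_y/\mathsf R_z$ from Lemma 5. Obtain $\mathsf R'$ by exchanging the halves. All scores lie in $[1/5,1]$. The halves have normalized masses $2/3$ and $1/3$, so claims 2 and 3 hold.

*Equilibrium.* Walks under $x$ stay in their blocks. Shares within a block are therefore unchanged, and shares at servers of other blocks are zero. In either state, the pair $(g_y,g_z)$ is the same throughout a half, and it differs between the halves by a factor of $2$. So only the new links need checking.

An inner user values its own server at $(1-1/M)g_y\ge\beta g_y\ge7\beta g_z$. It values an inner user of its half at no more than $\beta g_y$, and any broker at no more than $4\beta g_z$. Claim 1 follows from Lemma 1.

*Depth and width.* From a uniformly random user, follow the chain to an inner user of the same block. Here and below, each new user is chosen uniformly from the indicated group. Then continue according to the target.

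- For a server $z$, go to a broker of its block, and then to $z$.
- For a server $y$ in the same half, go to an inner user of its block, and then to $y$.
- For a server $y$ in the other half, go to a broker of that half. Follow the chain to an inner user, and continue as in the previous case.

The length is at most $3+4=7$. A given guard appears in the initial stage with probability at most $1/(2b\kappa)$. It appears later with probability at most $\frac12\cdot\frac1{b\kappa}$. In expectation, an inner user appears at most $3/M$ times, and a broker or outer user at most $2/L$ times. For large $L$, the network has width $b\kappa$. ∎

### 7.3 The Optimal Restart Probability

Frequent restarts also have a cost that no decoder can avoid.

**Proposition 2.** *Let $m$ be even, let $D\ge7$ and $K\ge1$ be integers, and let $\alpha\in(0,1)$. On some network of depth $D$ and width $K$, every decoder has error at least $\min\{1,\alpha D\}/14$ at some equilibrium for some $\mathsf R\in[1/2,1]^m$.*

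*Proof.* Put $t=\lfloor D/2\rfloor\ge3D/7$. Split the servers into two halves, each known to its own group of $L\ge K$ users. In each direction between the groups, add $K$ disjoint one-way paths of $t-1$ *relays*. Every group member knows the first relay of each outgoing path. Each relay knows only the next, except that the last knows the whole group at the far end.

A route finishes its current path, if it starts on one, and then crosses to the other group if necessary. It makes all choices uniformly. This gives depth $D$ and width $K$.

Let group members endorse their own servers evenly, and let last relays endorse their acquaintances evenly. Then $q$ is uniform. A relay's acquaintances all have the same portfolio, so relays satisfy (1). A group member has share $1/L$ at its own servers and share $0$ at the others, which it can reach at a discount of $\beta^t$.

Put $\sigma=1+\min\{1,\alpha t\}$, and choose $L$ so large that $\beta^t\sigma\le1-1/L$. This is possible because $\beta^t(1+\alpha t)<1$. Consider the two states with scores $1$ on one half and $1/\sigma$ on the other. By Lemma 1, the profile is an equilibrium for both. Their normalizations are at distance $(\sigma-1)/(\sigma+1)\ge\min\{1,\alpha t\}/3$. Every decoder errs by at least half of this in one of them. ∎

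Define the worst-case error

$$\operatorname{err}(\alpha)=\sup_\Gamma\ \inf_{\mathcal D}\ \sup_{\mathsf R,\,x}\ d_{\rm TV}\big(\mathcal D(x),\mathsf N(\mathsf R)\big).$$

Here $\Gamma$ ranges over networks with $m$ servers, any number of users, depth $D$ and width $K$. The state $\mathsf R$ ranges over $[1/5,1]^m$, and $x$ ranges over its equilibria.

**Corollary 1.** *Let $4\mid m$, and let $D\ge7$ and $K\ge m$ be integers.*

1. *If $\alpha\le m/(1000K)$, then $\operatorname{err}(\alpha)\ge1/6$.*
2. *For every $\alpha$, $\operatorname{err}(\alpha)\ge\min\{1,\alpha D\}/14$.*
3. *If $\alpha\ge10m/K$, then $\operatorname{err}(\alpha)\le(2D+1)\alpha$, and PageRank achieves this bound.*

*Hence $\inf_\alpha\operatorname{err}(\alpha)=\Theta(\min\{1,Dm/K\})$. When $K>10m$, PageRank with $\alpha=10m/K$ is optimal up to an absolute constant.*

*Proof.* For claim 1, apply Theorem 3 with $\kappa=\lceil4K/m\rceil\le5K/m$. Claim 2 is Proposition 2. Claim 3 is Theorem 2, since $r_{\min}\ge1/(5m)$.

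Claims 1 and 2 give the lower bound on the infimum. Claim 3 gives the upper bound when $K>10m$. Otherwise $Dm/K\ge0.7$, and the trivial bound $1$ suffices. ∎

## 8 Conclusion and Future Work

With perfectly informed users, TRep games remain decodable on many networks in which each user knows only a few nodes. On mutual networks, a small enough restart probability makes every equilibrium determine the relative trustworthiness exactly, though PageRank may fail to read it. On directed networks with scores bounded below, the best worst-case guarantee comes from a restart probability of order $m/K$, and PageRank attains it up to a constant.

Several questions remain. We have not optimized the constants around the threshold, and we do not know whether $1/r_{\min}$ can be replaced by $O(m)$ in Theorem 2 for arbitrary scores. Theorem 3 exhibits one bad equilibrium, and we do not claim that natural dynamics reach it. Finally, Theorem 1 uses exact equilibrium conditions. Its stability under approximate play is open.
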